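# An Accelerated Shrinking Projection Method for the Common Null Point Problem in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We insert a multiplier-type shift into the shrinking projection method of Tuyen and Trang for finitely many maximal monotone operators. We prove strong convergence to the nearest common null point, with nonsummable errors, in reflexive, strictly convex spaces with the Kadec–Klee property. Their two theorems are the case of zero shift. If the space is $s$-uniformly convex and $t$-uniformly smooth, the resolvent parameters grow at least quadratically and the errors decay at stated rates, then the averaged iterates have residual $O(n^{-(1+1/s-1/t)})$, independently of the number of operators. The unshifted iterates can have residual of order $n^{-1/s}$ for every choice of parameters. When $1/s+1/t=1$, no deterministic method has a better exponent on this class of spaces.

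**Keywords** Common null point problem · Shrinking projection method · Metric resolvent · ε-enlargement · Rate of convergence

**Mathematics Subject Classification (2010)** 47H05 · 47J25 · 90C60

## 1 Introduction

Let $E$ be a real reflexive Banach space with duality mapping $J$, and let $A_1,\dots,A_N:E\to2^{E^*}$ be maximal monotone operators with $S=\bigcap_iA_i^{-1}0\ne\emptyset$. We seek the point $P_Su$ of $S$ nearest to a given $u\in E$.

For one operator in a Hilbert space, Martinet [15] and Rockafellar [20] studied the iteration $x_{n+1}=(I+r_nA)^{-1}x_n$. It converges weakly if $\inf_nr_n>0$, but strong convergence may fail [8]. Solodov and Svaiter [22] obtained strong convergence by projecting onto two half-spaces. Takahashi et al. [23] retained all previous cuts, which gives the shrinking projection method, and Kimura [12] allowed nonsummable errors in the projections.

In 2019, Tuyen and Trang [24] considered the scheme $C_1=E$ and

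$$
\begin{aligned}
&0\in J(y_{i,n}-x_n)+r_{i,n}A_i^{\varepsilon_n}y_{i,n},\quad i=1,\dots,N,\\
&C_{n+1}=\{z\in C_n:\langle y_{i,n}-z,J(x_n-y_{i,n})\rangle\ge-\varepsilon_nr_{i,n},\ i\in I_n\},\\
&x_{n+1}\in\{z\in C_{n+1}:\|u-z\|^2\le d^2(u,C_{n+1})+\delta_{n+1}\}.
\end{aligned}\tag{1.1}
$$

Here $I_n$ is either one index maximizing $\|x_n-y_{i,n}\|$ or the set of all indices. They proved that $x_n\to P_Su$ if $E$ is uniformly convex and smooth, $\inf r_{i,n}>0$, $\varepsilon_nr_{i,n}\to0$ and $\delta_n\to0$. Later work treats cutter mappings [11], allowable ranges [10] and countable families [25].

These extensions concern convergence rather than speed. With exact data in an $s$-uniformly convex space, the best of the first $n$ iterates of (1.1) has resolvent residual $O(n^{-1/s})$. Example 5.1 shows that this order is attained in $\ell_s$, however large the parameters are.

In this paper, we evaluate the $i$th resolvent at a shifted point $x_n+w_{i,n}$. The number of resolvents and cuts per step is unchanged. Theorem 3.2 proves strong convergence and contains both theorems of [24]. Theorem 3.3 shows that the shift turns smoothness of the norm into speed. With all cuts, $r_{i,n}$ of order at least $n^2$ and suitably decaying errors, the averaged iterates have residual $O(n^{-\kappa})$, where $\kappa$ is as follows.

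| Space | Exponent guaranteed for (1.1) | $\kappa$ |
|---|---|---|
| $s$-uniformly convex, $t$-uniformly smooth | $1/s$ | $1+1/s-1/t$ |
| Hilbert | $1/2$ | $1$ |
| $L_p$, $2\le p<\infty$ | $1/p$ | $1/2+1/p$ |
| $L_p$, $1<p\le2$ | $1/2$ | $3/2-1/p$ |

Theorem 5.2 shows that $\kappa$ is optimal on the first class when $1/s+1/t=1$. We do not prove optimality for other pairs $(s,t)$, or for $L_p$ with $p\ne2$. The rates concern residuals, not the distance to $P_Su$.

Several ingredients have earlier sources. The shifts resemble Dykstra's corrections [4] and the multipliers of the alternating direction method, whose ergodic $O(1/n)$ rate in Euclidean spaces is known [9, 16]. Lan [14] accelerated level methods by combining cuts with averaging. Exponents of the above form occur in smooth convex minimization [7, 17], and hence in convex feasibility through a sum of powers of distances. For proximal oracles of one convex function in $\ell_p$, see [1]. To our knowledge, the present method, its rate for general monotone operators, and the lower bound for exact metric projections with $s>2$ are new. Section 4 gives applications, and Section 5 contains the worst-case tests.

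## 2 Preliminaries

From now on, $E$ is reflexive and strictly convex, and

$$Jx=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}.$$

Each nonempty closed convex set $C$ has a single-valued metric projection $P_C$. The space has the Kadec–Klee property if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Uniformly convex spaces have all these properties.

For a maximal monotone operator $A$, the ε-enlargement [5] is

$$A^\varepsilon x=\{v\in E^*:\langle y-x,v'-v\rangle\ge-\varepsilon\ \text{ for all }y\in E,\ v'\in Ay\}.$$

For $x\in E$ and $r>0$, the inclusion $0\in J(y-x)+rAy$ has a solution [19, 21]. It is unique because $J$ is strictly monotone. We denote it by $J_r^Ax$ and define the residual

$$\rho_r(x)=\max_i\|x-J_r^{A_i}x\|.$$

It vanishes exactly on $S$. Monotonicity gives $\rho_r(x)\le\|x-z\|$ for $z\in S$.

Let $1\le t\le2\le s<\infty$. We call $E$ *$s$-uniformly convex* if, for some $c>0$ and all $x,y$,

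$$\Big\|\frac{x+y}2\Big\|^s+c\|x-y\|^s\le\frac{\|x\|^s+\|y\|^s}2.\tag{2.1}$$

We call $E$ *$t$-uniformly smooth* if, for some $K\ge2$ and all $x,y$,

$$\|x+y\|^t+\|x-y\|^t\le2\|x\|^t+K\|y\|^t.\tag{2.2}$$

Every space satisfies (2.2) with $t=1$. For $1<p<\infty$, the space $L_p$ satisfies both inequalities with $s=\max\{p,2\}$ and $t=\min\{p,2\}$ (see [2]).

Applying (2.1) to $u-z$ and $u-P_Cu$ gives

$$2c\|z-P_Cu\|^s\le\|u-z\|^s-\|u-P_Cu\|^s,\qquad z\in C.\tag{2.3}$$

Combining (2.2) with the subgradient inequality for $\|x-y\|^t$ gives

$$\|x+y\|^t\le\|x\|^t+t\|x\|^{t-2}\langle y,j\rangle+K\|y\|^t,\qquad x\ne0,\ j\in Jx.\tag{2.4}$$

The next lemma is a variant of facts used in [13, 24].

**Lemma 2.1** *Let $E$ have the Kadec–Klee property. Let $\{C_n\}$ be decreasing closed convex sets with nonempty intersection $C_\infty$. If $x_n\in C_n$ and $\|u-x_n\|^2\le d^2(u,C_n)+\delta_n$ for $n\ge2$, where $\delta_n\to0$, then $x_n\to P_{C_\infty}u$.*

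*Proof* We have $\limsup_n\|u-x_n\|\le d(u,C_\infty)$. Every weak cluster point lies in $C_\infty$, and so equals $P_{C_\infty}u$. Hence $x_n\rightharpoonup P_{C_\infty}u$ and $\|u-x_n\|\to d(u,C_\infty)$. The Kadec–Klee property finishes the proof. □

**Lemma 2.2** *Let real sequences satisfy $b_n\le(1-\gamma_n)b_{n-1}+\gamma_nc_n$, where $\gamma_n\in[0,1]$, $\sum_n\gamma_n=\infty$ and $\limsup_nc_n\le0$. Then $\limsup_nb_n\le0$.*

*Proof* For $\epsilon>0$ and large $n$, we have $(b_n-\epsilon)^+\le(1-\gamma_n)(b_{n-1}-\epsilon)^+$. Thus $(b_n-\epsilon)^+\to0$. □

The last lemma is needed only in Section 5.

**Lemma 2.3** [3, 6] *Let $(X_0,X_1)$ be a compatible couple of complex Banach spaces, let $0<\theta<1$, and let $Y=[X_0,X_1]_\theta$ be the complex interpolation space.*

i) *$Y$ embeds continuously in $X_0+X_1$. The space $X_0\cap X_1$ is dense in $Y$, and on it $\|z\|_Y\le\|z\|_{X_0}^{1-\theta}\|z\|_{X_1}^\theta$.*

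ii) *A linear operator between two couples, with endpoint norms $M_0$ and $M_1$, has norm at most $M_0^{1-\theta}M_1^\theta$ between the interpolation spaces.*

iii) *For $1\le p_0\le\infty$ and $1/p=(1-\theta)/p_0+\theta/2$, we have $[X_0\oplus_{p_0}X_0,\ X_1\oplus_2X_1]_\theta=Y\oplus_pY$ isometrically.*

## 3 Main Results

Let $\varepsilon_n,\delta_n\ge0$, let $\alpha_n\in(0,1]$ with $\alpha_1=1$, and assume that

$$\alpha_n^2r_{i,n}\ge r>0\quad\text{for all }i,n.\tag{3.1}$$

Given $u,x_1\in E$, put $C_1=E$ and $\bar x_0=z_{i,0}=x_1$. For $n\ge1$, perform the following steps.

i) For each $i$, put $w_{i,n}=\dfrac{1-\alpha_n}{\alpha_n}(\bar x_{n-1}-z_{i,n-1})$. Find $y_{i,n}\in E$ and $v_{i,n}\in A_i^{\varepsilon_n}y_{i,n}$ such that

$$r_{i,n}v_{i,n}\in Je_{i,n},\qquad e_{i,n}:=x_n+w_{i,n}-y_{i,n}.$$

ii) Choose $I_n\subset\{1,\dots,N\}$ containing an index that maximizes $\|e_{i,n}\|$, and put

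$$C_{n+1}=\{z\in C_n:\langle y_{i,n}-z,v_{i,n}\rangle\ge-\varepsilon_n\ \text{ for all }i\in I_n\}.$$

iii) Find $x_{n+1}\in C_{n+1}$ with $\|u-x_{n+1}\|^2\le d^2(u,C_{n+1})+\delta_{n+1}$.

iv) Put $\bar x_n=(1-\alpha_n)\bar x_{n-1}+\alpha_nx_{n+1}$ and $z_{i,n}=(1-\alpha_n)z_{i,n-1}+\alpha_ny_{i,n}$.

The exact resolvent is admissible in i). The definition of the enlargement gives $S\subset C_n$ for all $n$, so the method is well defined. We write

$$h_n=x_{n+1}-x_n,\qquad\eta_n=\varepsilon_n\max_ir_{i,n},\qquad g_n=\max_i\|\bar x_n-z_{i,n}\|,$$

$$m_n=\Big[\big((1-\alpha_n)g_{n-1}+\alpha_n\|h_n\|\big)^2+2\alpha_n^2\eta_n\Big]^{1/2}.$$

We begin with the estimates on which both theorems rest.

**Lemma 3.1** *For all $n\ge1$, all $i$ and all $y\in E$,*

$$\bar x_n-z_{i,n}=\alpha_n(e_{i,n}+h_n),\qquad\alpha_n\|e_{i,n}\|\le m_n,\tag{3.2}$$

$$\langle y_{i,n}-y,v_{i,n}\rangle+\varepsilon_n\le\frac{m_n}r\big(2m_n+\alpha_n\|x_n-y\|\big).\tag{3.3}$$

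*For $i\in I_n$, we also have*

$$\|e_{i,n}\|^2+\langle h_n,r_{i,n}v_{i,n}\rangle\le\|w_{i,n}\|\,\|e_{i,n}\|+\eta_n.\tag{3.4}$$

*Proof* By i) and iv),

$$\bar x_n-z_{i,n}=\alpha_n(w_{i,n}+x_{n+1}-y_{i,n})=\alpha_n(e_{i,n}+h_n).$$

Next, $y_{i,n}-x_{n+1}=w_{i,n}-e_{i,n}-h_n$. Substituting this into the inequalities that express $x_{n+1}\in C_{n+1}$ gives (3.4).

For $i\in I_n$, (3.4) yields $\|e_{i,n}\|^2\le\|e_{i,n}\|(\|w_{i,n}\|+\|h_n\|)+\eta_n$, and hence

$$\|e_{i,n}\|^2\le(\|w_{i,n}\|+\|h_n\|)^2+2\eta_n.$$

Since $\alpha_n\|w_{i,n}\|\le(1-\alpha_n)g_{n-1}$ and $I_n$ contains a maximizing index, (3.2) follows for every $i$.

Finally, $y_{i,n}-y=w_{i,n}+(x_n-y)-e_{i,n}$. By (3.1),

$$\langle y_{i,n}-y,v_{i,n}\rangle+\varepsilon_n\le\frac{\alpha_n^2}r\Big[\|e_{i,n}\|\big(\|w_{i,n}\|+\|x_n-y\|\big)+\eta_n\Big].$$

Each of $\alpha_n\|e_{i,n}\|$, $\alpha_n\|w_{i,n}\|$ and $\alpha_n\sqrt{\eta_n}$ is at most $m_n$. This proves (3.3). □

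Our first theorem requires no smoothness.

**Theorem 3.2** *Let $E$ be reflexive and strictly convex with the Kadec–Klee property, and let $S\ne\emptyset$. Suppose that (3.1) holds and*

$$\sum_n\alpha_n=\infty,\qquad\delta_n\to0,\qquad\alpha_n\varepsilon_nr_{i,n}\to0\quad(i=1,\dots,N).$$

*Then the sequences $\{x_n\}$, $\{\bar x_n\}$ and $\{z_{i,n}\}$ generated by* i)–iv) *converge strongly to $P_Su$.*

*Proof* By Lemma 2.1, $x_n\to p:=P_{C_\infty}u$. Thus $h_n\to0$, and Lemma 2.2 gives $\bar x_n\to p$.

By (3.2), $g_n\le m_n+\alpha_n\|h_n\|$. Convexity of the square gives

$$m_n^2\le(1-\alpha_n)g_{n-1}^2+\alpha_n\|h_n\|^2+2\alpha_n^2\eta_n.$$

Consequently,

$$
\begin{aligned}
g_n^2&\le\Big(1+\frac{\alpha_n}2\Big)m_n^2+\Big(1+\frac2{\alpha_n}\Big)\alpha_n^2\|h_n\|^2\\
&\le\Big(1-\frac{\alpha_n}2\Big)g_{n-1}^2+\alpha_n\big(5\|h_n\|^2+3\alpha_n\eta_n\big).
\end{aligned}
$$

Lemma 2.2 shows that $g_n\to0$. Hence $z_{i,n}\to p$ and $m_n\to0$.

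Fix $i$, $y\in E$ and $v\in A_iy$. The definition of the enlargement gives

$$\langle y_{i,n}-y,v\rangle\le\langle y_{i,n}-y,v_{i,n}\rangle+\varepsilon_n.\tag{3.5}$$

By (3.3), $\limsup_n\langle y_{i,n}-y,v\rangle\le0$. Applying Lemma 2.2 to $\langle z_{i,n}-y,v\rangle$, we obtain $\langle p-y,v\rangle\le0$. Maximality of $A_i$ gives $0\in A_ip$. So $p\in S\subset C_\infty$, and therefore $p=P_Su$. □

The second theorem gives the rate.

**Theorem 3.3** *Let $E$ be reflexive, strictly convex and $t$-uniformly smooth, where $1\le t\le2$, and let $S\ne\emptyset$. In* i)–iv)*, take*

$$I_n=\{1,\dots,N\},\qquad\alpha_n=\frac3{n+2},\qquad r_{i,n}\ge\frac{r(n+2)^2}9.$$

*Let $M\ge\max\{d(u,S),\|x_1-u\|\}$, and assume one of the following.*

a) *$E$ is $s$-uniformly convex, $\delta_n\le M^2/n$ and $\varepsilon_nr_{i,n}\le M^2n^{-2/s}$. Put $\kappa=1+1/s-1/t$.*

b) *$\delta_n\le M^2$ and $\varepsilon_nr_{i,n}\le M^2$. Put $\kappa=1-1/t$.*

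*Then, for every $n\ge1$,*

$$\rho_r(\bar x_n)\le LMn^{-\kappa}\quad\text{and}\quad\max_i\|\bar x_n-z_{i,n}\|\le LMn^{-\kappa}.\tag{3.6}$$

*The constant $L$ depends only on $t,K$ and, in case* a)*, on $s,c$. In case* a)*, $x_n$ and $\bar x_n$ also converge strongly to $P_Su$.*

*Proof* The last assertion follows from Theorem 3.2. Below, $L$ denotes constants with the stated dependence. Put $a_n=\|h_n\|+\sqrt{\eta_n}$. In both cases $\|x_n-u\|\le\sqrt2M$, so $a_n\le4M$. Note also that $0\le\kappa\le1$.

We first show that, for every $i$,

$$\|e_{i,n}+h_n\|^t\le\|w_{i,n}\|^t+Ka_n^t.\tag{3.7}$$

Omit the indices. If $\|e\|^2\le\eta$, then $\|e+h\|\le a$ and (3.7) holds. Otherwise, (2.4) and (3.4) give

$$
\begin{aligned}
\|e+h\|^t&\le\|e\|^t+t\|e\|^{t-2}\big(\|w\|\|e\|-\|e\|^2+\eta\big)+K\|h\|^t\\
&\le t\|w\|\|e\|^{t-1}-(t-1)\|e\|^t+2\eta^{t/2}+K\|h\|^t\\
&\le\|w\|^t+Ka^t.
\end{aligned}
$$

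The last step uses Young's inequality and $K\ge2$.

By (3.2) and (3.7), $g_n^t\le(1-\alpha_n)^tg_{n-1}^t+K\alpha_n^ta_n^t$. Iterating, we get

$$g_n^t\le K\sum_{k=1}^n(\lambda_{k,n}a_k)^t,\qquad\lambda_{k,n}:=\alpha_k\prod_{l=k+1}^n(1-\alpha_l)=\frac{3k(k+1)}{n(n+1)(n+2)}.\tag{3.8}$$

These weights satisfy

$$\sum_{k=1}^n\lambda_{k,n}=1,\qquad z_{i,n}=\sum_{k=1}^n\lambda_{k,n}y_{i,k},\qquad\lambda_{k,n}\le\min\Big\{\frac{3k}{n^2},\frac{6k^2}{n^3}\Big\}.$$

In case b), (3.8) gives $g_n\le LMn^{1/t-1}$ at once.

In case a), let $p_k=P_{C_k}u$. Since $p_{k+1}\in C_k$ and $\|u-p_k\|\le M$, inequality (2.3) telescopes to

$$2c\sum_k\|p_{k+1}-p_k\|^s\le M^s.\tag{3.9}$$

For $k\ge2$, (2.3) and the mean value theorem give

$$2c\|x_k-p_k\|^s\le\big(\|u-p_k\|^2+\delta_k\big)^{s/2}-\|u-p_k\|^s\le LM^s/k.$$

Also $\|x_1-p_1\|\le M$ and $\eta_k^{s/2}\le M^s/k$. Since

$$a_k\le\|x_{k+1}-p_{k+1}\|+\|p_{k+1}-p_k\|+\|p_k-x_k\|+\sqrt{\eta_k},$$

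we obtain $\sum_{k\le n}ka_k^s\le LM^sn$. Hölder's inequality in (3.8) now yields

$$g_n\le Ln^{1/t-1/s}\cdot\frac3n\Big(\sum_{k=1}^n\frac kna_k^s\Big)^{1/s}\le LMn^{-\kappa}.$$

This proves the second estimate in (3.6) in both cases.

It follows that $m_k\le g_{k-1}+2\alpha_ka_k\le LMk^{-\kappa}$. Moreover,

$$\sum_{k=1}^n\lambda_{k,n}k^{-2\kappa}\le6n^{-3}\sum_{k=1}^nk^{2-2\kappa}\le6n^{-2\kappa}.$$

Averaging (3.3), we therefore find, for every $y\in E$,

$$\sum_{k=1}^n\lambda_{k,n}\big(\langle y_{i,k}-y,v_{i,k}\rangle+\varepsilon_k\big)\le\frac{LM(M+\|y-u\|)}{r\,n^{2\kappa}}.\tag{3.10}$$

Take $y=J_r^{A_i}\bar x_n$, and choose $v\in A_iy$ with $rv\in J(\bar x_n-y)$. Put $\rho=\|\bar x_n-y\|$. Then $\rho\le\|\bar x_n-P_Su\|\le3M$, so $\|y-u\|\le5M$. By (3.5) and (3.10),

$$\rho^2=\langle\bar x_n-z_{i,n},rv\rangle+r\langle z_{i,n}-y,v\rangle\le g_n\rho+LM^2n^{-2\kappa}.$$

Hence $\rho\le LMn^{-\kappa}$, which completes the proof. □

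*Remark 3.4* a) If $\alpha_n\equiv1$, then $w_{i,n}=0$ and the method is (1.1). So Theorem 3.2 contains [24, Theorems 3.2 and 3.3].

b) Suppose that $r_{i,n}=r_n\ge r_1$ and $\sum_nr_n^{-1/2}=\infty$. The choice $\alpha_n=\sqrt{r_1/r_n}$ weakens the condition $\varepsilon_nr_n\to0$ of [24] to $\varepsilon_n\sqrt{r_n}\to0$.

c) In Theorem 3.3 a), neither $\delta_n$ nor $\varepsilon_nr_{i,n}$ has to be summable. In case b) with $t>1$, the residual tends to zero even if these two errors do not.

d) Consider (1.1) with $x_1=u$ and $\varepsilon_n=\delta_n=0$. Then (3.2) gives $\max_i\|x_n-y_{i,n}\|\le\|h_n\|$. Together with (3.9), this is the bound $O(n^{-1/s})$ mentioned in the Introduction.

## 4 Applications

In this section, $E$, the parameters and $\kappa$ are as in Theorem 3.3 a), and $S\ne\emptyset$. In each application, $\bar x_n\to P_Su$.

### 4.1 The Common Minimum Point Problem

Let $f_1,\dots,f_N$ be proper, lower semicontinuous and convex, and let $A_i=\partial f_i$. The ε-subdifferential $\partial_\varepsilon f_i$ is contained in $A_i^\varepsilon$, so it may be used in step i).

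**Theorem 4.1** *If $v_{i,n}\in\partial_{\varepsilon_n}f_i(y_{i,n})$ for all $i,n$, then*

$$\|\bar x_n-z_{i,n}\|\le LMn^{-\kappa},\qquad f_i(z_{i,n})-\min f_i\le\frac{LM^2}{r\,n^{2\kappa}}.$$

*Proof* For $y=P_Su$, we have $f_i(y_{i,k})-f_i(y)\le\langle y_{i,k}-y,v_{i,k}\rangle+\varepsilon_k$. Apply convexity, (3.10) and (3.6). □

### 4.2 The Convex Feasibility Problem

Let $A_i$ be the normal cone operator of a closed convex set $Q_i$, and take $\varepsilon_n=0$. Step i) becomes $y_{i,n}=P_{Q_i}(x_n+w_{i,n})$. The parameters $r_{i,n}$ no longer affect the iteration, so (3.1) is no restriction.

**Theorem 4.2** *We have $\max_id(\bar x_n,Q_i)\le LMn^{-\kappa}$. If $E$ is a Hilbert space and we take $\alpha_n=1/n$, $x_1=u$ and $\delta_n=0$ instead, then*

$$\max_id(\bar x_n,Q_i)\le\frac{d(u,S)}n.$$

*Proof* Since $z_{i,n}\in Q_i$, the first claim follows from (3.6). In the Hilbert case, (3.4) gives $\|e_{i,n}+h_n\|^2\le\|w_{i,n}\|^2+\|h_n\|^2$. Thus $n^2g_n^2\le(n-1)^2g_{n-1}^2+\|h_n\|^2$. Finally, $\|h_n\|^2\le\|x_{n+1}-u\|^2-\|x_n-u\|^2$, so $\sum_n\|h_n\|^2\le d^2(u,S)$. □

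### 4.3 A System of Variational Inequalities

Let $Q_i$ be closed and convex, and let $B_i:Q_i\to E^*$ be monotone and hemicontinuous. The sum $A_i$ of $B_i$ and the normal cone operator of $Q_i$ is maximal monotone [19]. Its null points solve the variational inequality for $B_i$ on $Q_i$.

**Theorem 4.3** *If $\varepsilon_n=0$, then $z_{i,n}\in Q_i$, $\|\bar x_n-z_{i,n}\|\le LMn^{-\kappa}$, and*

$$\langle z_{i,n}-y,B_iy\rangle\le\frac{LM(M+\|y-u\|)}{r\,n^{2\kappa}}\quad\text{for all }y\in Q_i.$$

*Proof* All $y_{i,k}$ lie in $Q_i$, and $B_iy\in A_iy$. Use (3.5), (3.6) and (3.10). □

## 5 Worst-Case Tests

Both tests use the normal cone operators of two affine sets. All resolvents are then metric projections, whatever their parameters, and $\rho_r(x)=\max_id(x,Q_i)$.

*Example 5.1* Let $E=\ell_s$ with $s\ge2$ and unit vectors $f_k$, and fix $m\ge2$. Consider the equations

$$z^{(k)}=z^{(k-1)},\qquad1\le k\le m,\qquad\text{where }z^{(0)}:=1.$$

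Let $Q_1$ be defined by the equations with odd $k$, and $Q_2$ by those with even $k$. Then $d(0,S)=m^{1/s}$. Run (1.1) with $x_1=u=0$ and no errors.

We claim that $x_k=f_1+\dots+f_{k-1}$ for $k\le m$. This point violates only the $k$th equation. For $k\ge2$, projecting onto the corresponding set replaces the coordinate pair $(1,0)$ by $(1/2,1/2)$. For $k=1$, the projection is $f_1$. The resulting cut is $z^{(k)}\ge z^{(k-1)}$, so

$$C_{k+1}=\{z:1\le z^{(1)}\le\dots\le z^{(k)}\}.$$

The claim follows by induction. For both choices of $I_n$ in (1.1), we conclude that

$$\rho_r(x_k)\ge\tfrac12=\tfrac12\,d(u,S)\,m^{-1/s},\qquad1\le k\le m.$$

We now consider arbitrary deterministic methods. Such a method chooses points $q_1,\dots,q_n\in E$ and resolvent parameters, each depending on the earlier answers. It receives the exact resolvents of both operators at each point, and then outputs some $x\in E$. The proof below combines the alternating chain of Woodworth and Srebro [26] with interpolation against a Hilbert space, as in Pisier [18].

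**Theorem 5.2** *Let $2\le s<\infty$ and $1/s+1/t=1$. There is a nonseparable, $s$-uniformly convex and $t$-uniformly smooth space $E$ with the following property. For every $n$ and every deterministic method making $n$ queries, there are closed affine sets $Q_1,Q_2$ such that $d(0,Q_1\cap Q_2)\le1$ and the output satisfies*

$$\max_id(x,Q_i)\ge\tfrac12(n+2)^{-2/s}.$$

*Since $2/s=1+1/s-1/t$, the exponent in Theorem 3.3* a) *is optimal for these pairs $(s,t)$.*

*Proof* First, we construct the space. Let $T$ be the set of nonempty finite sequences of real numbers, ordered by extension. A *chain* is the list $\nu_1,\dots,\nu_m$ of all initial segments of a node $\nu_m$. Let $X$ be the Banach space of functions $z:T\to\mathbb C$ with

$$\|z\|_X=\sup_{\text{chains}}\Big(\sum_{k<m}|z(\nu_k)-z(\nu_{k+1})|+|z(\nu_m)|\Big)<\infty.$$

Both $X$ and $\ell_2(T)$ embed continuously in $\ell_\infty(T)$. Put $Y=[X,\ell_2(T)]_{2/s}$ if $s>2$, and $Y=\ell_2(T)$ if $s=2$. Let $E$ consist of the real-valued elements of $Y$.

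The map $(x,y)\mapsto(x+y,x-y)$ has norm at most $1$ from $X\oplus_1X$ to $X\oplus_\infty X$, and norm $\sqrt2$ on $\ell_2(T)\oplus_2\ell_2(T)$. Lemma 2.3 gives

$$\big(\|x+y\|^s+\|x-y\|^s\big)^{1/s}\le2^{1/s}\big(\|x\|^t+\|y\|^t\big)^{1/t}.$$

By the power mean inequality, this implies (2.1) with $c=2^{-s}$ and (2.2) with $K=2$.

Lemma 2.3 also gives the following three facts, which are immediate when $s=2$.

1. Every element of $E$ has countable support, since it is a uniform limit of elements of $\ell_2(T)$.
2. The operator $R_\nu$ that sets a function to zero at $\nu$ and at all extensions of $\nu$ is a contraction on $E$. Indeed, it is a contraction on $X$ and on $\ell_2(T)$.
3. For a chain of length $m$, its indicator function and the functionals $\phi_l(z)=\sum_{k\le l}(-1)^{k-1}z(\nu_k)$, $l\le m$, have norm at most $m^{1/s}$. Indeed, the endpoint norms are at most $1$ and $\sqrt m$.

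Next, we construct the sets. Let $m$ be the even number in $\{n+1,n+2\}$, and put $\gamma=m^{-1/s}$. For a chain $\nu_1,\dots,\nu_m$, consider the equations

$$z(\nu_k)=z(\nu_{k-1}),\qquad1\le k\le m,\qquad\text{where }z(\nu_0):=\gamma.$$

Let $Q_i^l$ be defined by the equations with $k\le l$ and $k\equiv i\pmod2$, and put $Q_i=Q_i^m$. The indicator of the chain, multiplied by $\gamma$, lies in $Q_1\cap Q_2$ and has norm at most $1$.

We choose the chain while the method runs. After the query $q_l$, choose $\nu_l$ of length $l$, extending $\nu_{l-1}$ if $l>1$, so that $R_{\nu_l}q_k=q_k$ for all $k\le l$. This is possible by fact 1, since there are uncountably many candidates. Answer with $P_{Q_1^l}q_l$ and $P_{Q_2^l}q_l$. Treat the output $x$ as $q_{n+1}$ when choosing $\nu_{n+1}$, and complete the chain arbitrarily. Then $x(\nu_m)=0$.

We check that the answers are the projections onto the final sets. Fix $i$ and $l\le n$. Let $l'\in\{l-1,l\}$ satisfy $l'\equiv i\pmod2$, and put $R=R_{\nu_{l'+1}}$. Then $Rq_l=q_l$. Moreover, $RQ_i^l\subset Q_i$, because the equations with $k\le l'$ are unaffected and those with $k\ge l'+2$ become $0=0$.

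For $y=P_{Q_i^l}q_l$, fact 2 gives $\|q_l-Ry\|\le\|q_l-y\|$. As $Ry\in Q_i\subset Q_i^l$, uniqueness of the projection gives $y=Ry\in Q_i$. Hence $y=P_{Q_i}q_l$.

Finally, let $y_1\in Q_1$ and $y_2\in Q_2$. The defining equations give $\phi_{m-1}(y_1)=\gamma$ and $\phi_m(y_2)=0$. Since $x(\nu_m)=0$, we also have $\phi_{m-1}(x)=\phi_m(x)$. By fact 3,

$$\gamma=\phi_{m-1}(y_1-x)+\phi_m(x-y_2)\le m^{1/s}\big(\|x-y_1\|+\|x-y_2\|\big).$$

Therefore $\max_id(x,Q_i)\ge\frac12m^{-2/s}\ge\frac12(n+2)^{-2/s}$. □
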